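# Selecting Backdoor Samples: Data-Driven Label Poisoning Is Approximation Resistant

Claude

*Autonomous unpublished manuscript*

## Abstract

A clean-sample backdoor attack changes training labels and leaves every input untouched. Semantic attacks relabel a whole category, whereas data-driven attacks use a score to find a small and effective set of samples. We determine when such a set can be found efficiently. The victim is a linear classifier trained on $n$ samples of norm at most one, with ridge parameter $\lambda$. For logistic regression, one explicit score is asymptotically optimal at every budget $m=o(\lambda)$. Just above this budget, the problem becomes as hard to approximate as it can be. Relabeling a random half of the data succeeds with probability at least $1/2$. We prove that it is NP-hard to succeed with fewer than $(1-\varepsilon)n/2$ labels, even when $\lambda n^{\varepsilon}$ labels suffice. This holds for logistic regression, support vector machines and every classification-calibrated convex loss with a mild tail bound, already at $\lambda=1$. Under Gap-ETH, exhaustive search is optimal up to a constant in the exponent. The same instances rule out efficient robustness certificates and efficient selection of influential subsets.

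## 1 INTRODUCTION

A backdoor attack makes a classifier output a target label on inputs chosen by the attacker. Clean-sample attacks do this by relabeling alone. The semantic attack (Bagdasaryan et al., 2020) relabels an entire category, such as all images of green cars.

The paper *DLP: Data-Driven Label-Poisoning Backdoor Attack* raises two objections to that approach. The budget is dictated by the size of the category, and a brute-force search for better samples is infeasible. DLP instead scores each sample and relabels the top $m$, for any budget $m$. It closes by asking for a theoretical characterization of the optimal backdoor sample. Behind this lies a question shared by label-flipping attacks in general: *can a score, or any efficient rule, replace the search?*

We answer it for convex linear classifiers, the setting of DLP's synthetic study and of training on frozen features. Table 1 summarizes the answer.

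Table 1: Selecting labels to flip, for $n$ samples in the unit ball and ridge parameter $\lambda$.

| Victim | Budget $m$ | What is possible |
|---|---|---|
| Least squares (known) | any | Sorting by one score is exact |
| Logistic regression | $o(\lambda)$ | Sorting by one score is asymptotically optimal (Theorem 1) |
| Logistic regression, SVM, etc. | $\lambda n^{\varepsilon}$ | NP-hard to use fewer than $(1-\varepsilon)n/2$ flips when $m$ suffice (Theorem 2) |
| The same, with small $\lambda$ | a parameter | No $T(m)\,n^{o(m)}$ algorithm for that task under Gap-ETH (Theorem 3) |

We make three contributions. First, below the budget $\lambda$, we identify near-optimal backdoor samples for all budgets at once, with a relative error that does not depend on $n$ or the dimension. Second, and mainly, we prove an optimal inapproximability theorem above that budget. No efficient algorithm can tell a dataset with a tiny backdoor set from one in which only the *number* of flipped labels matters. Third, we show that brute force is essentially necessary, and we derive consequences for rankings, defenses and data deletion.

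Section 2 reviews related work. Section 3 gives the threat model and the idea of the construction, and Section 4 states the results. Section 5 draws consequences and Section 6 concludes. Proofs are in the appendix.

## 2 RELATED WORK

**Label flipping attacks.** Heuristic selection of labels goes back to Biggio et al. (2011) and Xiao et al. (2012). Yang et al. (2023) rank samples by influence functions (Koh & Liang, 2017) to flip a prediction of logistic regression. Theorem 1 gives a guarantee for this kind of score, using the self-concordance inequality of Bach (2010). Jha et al. (2023) demonstrate label-only backdoors in deep networks. Long & Servedio (2010) show that convex losses can be very fragile under label noise. Our question is whether fragility can be located efficiently.

**Certification and influential subsets.** When the prediction is linear in the labels, sorting gives exact certificates (Meyer et al., 2022; Mohgaonkar et al., 2026). Rosenfeld et al. (2020) also exploit this linearity. For general SVMs, Sabanayagam et al. (2025) use mixed-integer programming. For *deletions* in least squares, Moitra & Rohatgi (2023) prove a running-time lower bound in terms of the dimension, and Hu et al. (2024) exhibit failures of additive scores. We know of no earlier inapproximability bound for label flipping against logistic regression or SVMs.

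**Networks as convex programs.** A ReLU is the solution of a quadratic program (Amos & Kolter, 2017). An energy with geometrically decaying layer weights imitates a feedforward network (Xie & Seung, 2003). We use both ideas, together with standard gap amplification by products. The new difficulty is that every gate is itself a training sample, so the attacker can tamper with *all* of the gates.

## 3 BACKDOOR SAMPLE SELECTION

The training data are $(x_i,y_i)_{i=1}^n$, with rational $x_i$, $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. Norms are Euclidean. For $S\subseteq[n]$, let $y^S$ be $y$ with the labels in $S$ flipped. The victim computes

$$\beta_S=\arg\min_\beta\ \sum_{i=1}^n\ell\big(y_i^S\langle\beta,x_i\rangle\big)+\frac\lambda2\|\beta\|^2 .$$

The loss is summed, not averaged.

### 3.1 THREAT MODEL

**Attacker's capacities.** The attacker knows the data, $\ell$ and $\lambda$, and chooses $S$. The classifier is then trained on the relabeled data. The rule for choosing $S$ is arbitrary. It may, for example, be DLP's multi-task optimization.

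**Attacker's goal.** Given an input $z$ and the target label $+1$, put $F(S)=\langle\beta_S,z\rangle$. The attack *succeeds* if $F(S)\ge0$. Define

$$\mathrm{OPT}=\min\{|S|:F(S)\ge0\},\qquad \Delta_m=\max_{|S|\le m}|F(S)-F(\emptyset)|.$$

**Remark 1.** Negating all labels negates the minimizer, so $F([n]\setminus S)=-F(S)$. Hence $\mathrm{OPT}\le\lceil n/2\rceil$, and a uniformly random $S$ succeeds with probability at least $1/2$. A hardness result therefore cannot go beyond $n/2$.

### 3.2 PROPOSED CONSTRUCTION

A *gated circuit* has a source $t_0$ and gates $t_1,\dots,t_N$. The source has level $h_0=0$. Gate $i$ has a level $h_i\in\{1,\dots,H\}$ and an input $p_i(t)=\sum_jc_{ij}t_j$, which is a rational linear form in nodes of lower level. The output is a rational linear form $p_{\rm out}(t)$. Let $W\ge2$ bound the sum of the absolute coefficients of each form.

We consider two kinds of run.

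- In an **exact run**, $t_0\in\{-1,1\}$ is the label of the source. A gate labeled $+1$ computes $\max(p_i,0)$, a gate labeled $-1$ computes $\min(p_i,0)$, and a deleted gate computes $p_i$.
- In a **relaxed run**, $t_0\in[-1,1]$ and $t_i=\theta_ip_i(t)$, for arbitrary $\theta_i\in[0,1]$.

Exact runs will describe the intended attack, and relaxed runs will cover every possible attack.

We build a block that multiplies its input by at most the satisfiable fraction of a formula, however its gates are set. A chain of such blocks transmits the signal if the formula is satisfiable. If it is far from satisfiable, the chain extinguishes the signal in every relaxed run. Finally, we add a large category of copies of $z$, whose labels act as a majority vote. Only a transmitted signal can overrule that vote.

## 4 IMPLEMENTATION AND THEORETICAL RESULTS

### 4.1 IMPLEMENTATION BY TRAINING SAMPLES

**Assumption 1.** The loss $\ell:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with $w_0:=-\ell'(0)>0$. For some $C_0$, it satisfies $\ell(t)\le C_0/t$ for all $t>0$.

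The logistic, hinge, squared hinge and exponential losses all qualify. The loss is fixed throughout, and constants may depend on it. Let $\tau>0$ be the minimizer of $\ell(t)+t^2/2$.

An attacker may alter only some copies of a repeated sample. We therefore define a *state* to be a pair $q=(q^+,q^-)$ with $q^\pm\ge0$ and $q^++q^-\le1$, and set

$$\ell_q(t)=q^+\ell(t)+q^-\ell(-t).$$

The *pure* states $(1,0)$, $(0,1)$ and $(0,0)$ mean label $+1$, label $-1$ and deletion.

**Proposition 1.** Under Assumption 1 there is a constant $c$ with the following property. Take a gated circuit, $\delta\in(0,1)$ and an integer $M\ge cNW^{H+1}/\delta$, and put $R=M^{7H+4}$. In time polynomial in the circuit's description and $\log M$, one can compute linearly independent $v_0,\dots,v_N\in\mathbb Q^{N+1}$ and $o\in\mathbb Q^{N+1}$, all of norm at most $R$. For all states $q_0,\dots,q_N$, the minimizer $\beta(q)$ of

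$$\Phi_q(\beta)=\sum_{i=0}^N\ell_{q_i}(\langle\beta,v_i\rangle)+\tfrac12\|\beta\|^2$$

satisfies

$$|\langle\beta(q),o\rangle-\tau\,p_{\rm out}(t)|\le\delta\tau\tag{1}$$

for some relaxed run $t$. If all states are pure and the source is not deleted, then (1) holds for the corresponding exact run.

### 4.2 THEORETICAL RESULTS

We begin with the regime in which scoring works. Let $\sigma(t)=1/(1+e^{-t})$, and define

$$Q=\lambda I+\sum_i\sigma'(\langle\beta_\emptyset,x_i\rangle)x_ix_i^\top,\qquad g_i=-y_i\,z^\top Q^{-1}x_i .$$

Let $S_m$ consist of the samples with the $m$ largest positive scores $g_i$, or of all samples with positive score if there are fewer than $m$.

**Theorem 1.** Let $\ell(t)=\log(1+e^{-t})$. For every dataset, every integer $1\le m\le\min(\lambda,n)$ and every $|S|\le m$,

$$\Big|F(S)-F(\emptyset)-\sum_{i\in S}g_i\Big|\le\frac m\lambda\Delta_m .$$

Consequently,

$$F(S_m)\ge\max_{|S|\le m}F(S)-\frac{2m}{\lambda}\Delta_m .$$

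For the lower bounds we consider instances with $F(\emptyset)<0$ of two types.

- An instance is **$m$-fragile** if there is a set $S$ of at most $m$ samples, all labeled $-1$, with $F(S)\ge|F(\emptyset)|$.
- An instance is **$\varepsilon$-indifferent** if, for *every* $S\subseteq[n]$,
$$\big|F(S)-(1-2|S|/n)F(\emptyset)\big|\le\varepsilon|F(\emptyset)|.$$

In the first case $\mathrm{OPT}\le m$, and the attack relabels only to the target class, as DLP does. In the second case $\mathrm{OPT}\ge(1-\varepsilon)n/2$, even with flips in both directions.

**Theorem 2 (main result).** Suppose Assumption 1 holds. Fix rationals $a\ge0$ and $\varepsilon\in(0,1/2)$ with $a+\varepsilon<1$, and let $\lambda=\lceil n^a\rceil$. It is NP-hard to distinguish $\lambda n^\varepsilon$-fragile instances from $\varepsilon$-indifferent ones. This remains true when the clean data are linearly separable and at least $(1-\varepsilon)n$ samples equal $(z,-1)$.

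Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm exists even with $\lambda(\log n)^{C}$ in place of $\lambda n^\varepsilon$, for a constant $C=C(\ell,\varepsilon)$.

By Remark 1, the constant $1/2$ is optimal. For logistic regression, Theorems 1 and 2 place the onset of hardness for approximating the best shift at $m\approx\lambda$. Under ETH, this is sharp up to a polylogarithmic factor.

Exhaustive search needs $O(n^m)$ trainings. The last theorem shows that this cannot be substantially improved, even if the attacker may exceed the budget by almost $n/2$.

**Theorem 3.** Suppose Assumption 1 and the randomized Gap-ETH hold, and fix $\varepsilon\in(0,1/2)$. For no function $T$ can an algorithm running in time $T(m)|I|^{o(m)}$ distinguish $m$-fragile instances $I$ from $\varepsilon$-indifferent ones. Here $\lambda$ is part of the input, and the hard instances have bit length $|I|=\mathrm{poly}(n)$.

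Unlike Theorem 2, Theorem 3 uses an exponentially small $\lambda$.

## 5 CONSEQUENCES

### 5.1 A SYNTHETIC DATASET WITH NO GOOD RANKING

Even with unlimited computation, one ranking cannot serve all budgets. Fix a small rational $\alpha>0$. Take a source labeled $+1$ and three gates labeled $-1$, with

$$p_1=t_0,\qquad p_2=t_0-t_1,\qquad p_3=t_2,\qquad p_{\rm out}=\alpha t_1+t_3 .$$

Table 2: Outputs of exact runs.

| Flipped set | $\emptyset,\{2\},\{3\}$ | $\{0\}$ | $\{1\},\{1,2\},\{1,3\}$ | $\{0,1\}$ | $\{2,3\}$ |
|---|:-:|:-:|:-:|:-:|:-:|
| Output | $0$ | $-\alpha$ | $\alpha$ | $-1$ | $1$ |

Apply Proposition 1 with $\delta=\alpha^2$, and take the four samples $v_i/R$, with $z=o/R$ and $\lambda=R^{-2}$. Then $F/\tau$ matches Table 2 within $\alpha^2$.

A ranking that does not put sample 1 first obtains an $O(\alpha)$ fraction of the best gain at budget one. A ranking that does put it first obtains an $O(\alpha)$ fraction at budget two.

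### 5.2 ATTACKS, DEFENSES AND DELETIONS

The following statements assume $\mathrm P\ne\mathrm{NP}$ and use the parameters of Theorem 2.

**Comparison with the semantic attack.** Consider a polynomial-time algorithm that always returns a successful set. It cannot guarantee fewer than $(1-\varepsilon)n/2$ flips whenever $\mathrm{OPT}\le\lambda n^\varepsilon$, because the size of its answer would distinguish the two cases. On the same instances, relabeling at least $(1+\varepsilon)n/2$ members of the category $z$ succeeds (Lemma 3). In the worst case, therefore, efficient selection does essentially no better than relabeling a majority of the category.

Freedom to choose the trigger does not help, since any subpopulation larger than $\varepsilon n$ includes $z$. One can also append any other task in fresh coordinates, and its predictions are unaffected by the small attack.

**Best shift at a fixed budget.** For $m=\lfloor\lambda n^\varepsilon\rfloor$, the ratio $\Delta_m/|F(\emptyset)|$ has no polynomial-time constant-factor approximation. To see this, apply Theorem 2 with any $\varepsilon'\le\varepsilon$. The ratio is at least $2$ in the fragile case and at most $\varepsilon'+o(1)$ in the indifferent case.

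**Defenses.** Every sound polynomial-time certifier fails to certify robustness to $\lambda n^\varepsilon$ flips on some instance with $\mathrm{OPT}\ge(1-\varepsilon)n/2$. Near-tight efficient certificates must restrict the data or change the learner.

**Deletions.** Lemma 3 also covers deletion. It is thus NP-hard to distinguish predictions reversed by deleting $\lambda n^\varepsilon$ samples from predictions that survive every deletion of fewer than $(1-\varepsilon)n$ samples.

## 6 CONCLUSION

For logistic regression, one influence score selects near-optimal backdoor samples while the budget is small compared with the regularization. Slightly beyond that point, no efficient rule can be guaranteed to improve on relabeling half the data. The lower bounds are worst-case statements about linear models without an intercept, so they do not contradict the empirical success of scores on benchmarks. They show that a general guarantee for such scores needs assumptions on the data. Finding the weakest such assumptions remains open.

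## REFERENCES

- *DLP: Data-Driven Label-Poisoning Backdoor Attack.* Manuscript.
- Amos, Kolter. OptNet: Differentiable optimization as a layer in neural networks. ICML 2017.
- Bach. Self-concordant analysis for logistic regression. Electronic Journal of Statistics, 2010.
- Bagdasaryan, Veit, Hua, Estrin, Shmatikov. How to backdoor federated learning. AISTATS 2020.
- Biggio, Nelson, Laskov. Support vector machines under adversarial label noise. ACML 2011.
- Håstad. Some optimal inapproximability results. JACM, 2001.
- Hu, Hu, Zhao, Ma. Most influential subset selection: Challenges, promises, and beyond. arXiv:2409.18153, 2024.
- Impagliazzo, Paturi, Zane. Which problems have strongly exponential complexity? JCSS, 2001.
- Jha, Hayase, Oh. Label poisoning is all you need. arXiv:2310.18933, 2023.
- Koh, Liang. Understanding black-box predictions via influence functions. ICML 2017.
- Long, Servedio. Random classification noise defeats all convex potential boosters. Machine Learning, 2010.
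- Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. SODA 2020.
- Meyer, Albarghouthi, D'Antoni. Certifying data-bias robustness in linear regression. arXiv:2206.03575, 2022.
- Mohgaonkar, Gosch, Sabanayagam, Ghoshdastidar, Günnemann. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416, 2026.
- Moitra, Rohatgi. Provably auditing ordinary least squares in low dimensions. ICLR 2023.
- Rosenfeld, Winston, Ravikumar, Kolter. Certified robustness to label-flipping attacks via randomized smoothing. arXiv:2002.03018, 2020.
- Sabanayagam, Gosch, Günnemann, Ghoshdastidar. Exact certification of (graph) neural networks against label poisoning. ICLR 2025.
- Xiao, Xiao, Eckert. Adversarial label flips attack on support vector machines. ECAI 2012.
- Xie, Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. Neural Computation, 2003.
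- Yang, Xu, Yu. Relabeling minimal training subset to flip a prediction. arXiv:2305.12809, 2023.

# Appendix

## A PROOF

We write $w(t)$ for an element of $-\partial\ell(t)$. Assumption 1 makes $\ell$ nonincreasing. Every such choice is therefore nonnegative and nonincreasing in $t$, and it tends to $w_0$ as $t\to0$. For $t>0$, convexity gives $\ell(t/2)\ge w(t)\,t/2$, so

$$w(t)\le4C_0/t^2.\tag{2}$$

### A.1 PROOF OF PROPOSITION 1

We first analyze one gate.

**Lemma 1.** Let $A,\Lambda\ge1$ and $p\in\mathbb R$, and let $u$ minimize $\Lambda\ell_q(Au)+(u-p)^2/2$. Put $\gamma=(4C_0\Lambda/A)^{1/3}$.

(a) There is $\theta\in[0,1]$ with $|u-\theta p|\le\gamma$.

(b) If $q$ is pure and $|p|\le Aw_0$, then $u$ is within $\gamma$ of the exact gate's value at $p$.

*Proof.* The optimality condition is

$$u-p=\Lambda A\big(q^+w(Au)-q^-w(-Au)\big).$$

Suppose $e:=u-\max(p,0)>0$. Then $e\le u$ and $e\le u-p$. By (2), $e\le4C_0\Lambda/(Ae^2)$, so $e\le\gamma$. By symmetry, $u\ge\min(p,0)-\gamma$. This proves (a).

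For $q=(1,0)$ we have $u\ge p$. If $u<0$, then $u\ge p+Aw_0\ge0$, a contradiction. Thus $\max(p,0)\le u\le\max(p,0)+\gamma$. The state $(0,1)$ is symmetric, and the state $(0,0)$ gives $u=p$. ∎

**The vectors.** Put $K=M^2$ and $A=M^{4H+4}$. Define linear functions of $\beta$, in order of level, by

$$u_0=\beta_0,\qquad u_i=p_i(u)+K^{h_i}\beta_i .$$

This change of variables is triangular and invertible. Define the vectors by

$$\langle\beta,v_0\rangle=u_0,\qquad\langle\beta,v_i\rangle=Au_i\quad(i\ge1),\qquad\langle\beta,o\rangle=p_{\rm out}(u).$$

The $v_i$ are linearly independent, and all entries have polynomial bit length. By induction, $\|\nabla_\beta u_i\|\le(W+K)^{h_i}\le M^{3H}$. Hence all norms are at most $R$.

**Optimality conditions.** With $e_i=u_i-p_i(u)$, the objective becomes

$$\ell_{q_0}(u_0)+\tfrac12u_0^2+\sum_{i\ge1}\Big[\ell_{q_i}(Au_i)+\tfrac12K^{-2h_i}e_i^2\Big].$$

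Let $u$ be its minimizer, let $U=\max_i|u_i|$, and set

$$\xi_i=\sum_{k:\,h_k>h_i}K^{-2(h_k-h_i)}c_{ki}e_k .$$

Since $|e_k|\le2WU$, we have $|\xi_i|\le2NW^2U/K^2\le U/M^3$. Here and below, $c$ is taken large enough in terms of $\ell$.

For $i\ge1$, multiply the optimality condition in $u_i$ by $K^{2h_i}$. It then says that $u_i$ is the minimizer in Lemma 1 with $\Lambda=K^{2h_i}$ and $p=p_i(u)+\xi_i$. For these parameters, $\gamma\le(4C_0/M^4)^{1/3}\le1/M$.

Likewise, $u_0$ minimizes $\ell_{q_0}(t)+(t-\xi_0)^2/2$. This minimizer is 1-Lipschitz in $\xi_0$. Call its value at $\xi_0=0$ by the name $\tau t_0$. Then $|t_0|\le1$. Indeed, $\tau\in-\partial\ell(\tau)$, so a minimizer $t>\tau$ would satisfy $t\le w(t)\le\tau$, and the other side is symmetric. If $q_0$ is a label, then $t_0$ equals that label.

**Error propagation.** Form the relaxed run $t$ from this $t_0$ and the numbers $\theta_i$ of Lemma 1(a). Put

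$$\zeta=U/M^3+1/M,\qquad E_h=\max_{h_i\le h}|u_i-\tau t_i|.$$

Then $E_0\le\zeta$ and $E_h\le WE_{h-1}+\zeta$, so $E_H\le2W^H\zeta$. Since $|t_i|\le W^H$,

$$U\le\tau W^H+2W^H\zeta\le\tau W^H+U/2+1.$$

It follows that $2WU\le M$ and $\zeta\le2/M$. The output error is at most

$$WE_H\le4W^{H+1}/M\le\delta\tau,$$

which proves (1).

For pure states, $|p_i(u)+\xi_i|\le2WU\le M\le Aw_0$, so Lemma 1(b) applies. Exact gates are 1-Lipschitz and positively homogeneous. The same recursion therefore holds with $t$ equal to the exact run. ∎

### A.2 PROOF OF THEOREM 1

The logistic loss satisfies $\ell(-t)=\ell(t)+t$. Flipping $S$ therefore adds $\langle b,\beta\rangle$ to the objective, where $b=\sum_{i\in S}y_ix_i$ and $\|b\|\le m$. Put

$$\eta=m/\lambda\le1,\qquad u=\beta_S-\beta_\emptyset,\qquad t_i=\langle\beta_\emptyset,x_i\rangle,$$

$$d_i=\langle u,x_i\rangle,\qquad D_i=\sigma(t_i+d_i)-\sigma(t_i).$$

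Subtracting the two optimality conditions gives

$$\lambda u+\sum_iD_ix_i=-b.\tag{3}$$

Take the inner product with $u$ and use $D_id_i\ge0$. This yields

$$0\le\sum_iD_id_i\le m\|u\|-\lambda\|u\|^2\le m\eta/4 .$$

In particular, $\|u\|\le\eta$.

Let $r_i=D_i-\sigma'(t_i)d_i$. Because $|\sigma''|\le\sigma'$, the function $\sigma'$ varies by at most $|D_i|$ between $t_i$ and $t_i+d_i$. Therefore

$$|r_i|\le D_id_i\le d_i^2/4\le\eta/4,\qquad\sum_i|r_i|\le m\eta/4.$$

Equation (3) reads $Qu=-b-\sum_ir_ix_i$. Let $\Gamma$ be the sum of the $m$ largest values of $|g_i|$. The two bounds on $r_i$ give

$$\Big|F(S)-F(\emptyset)-\sum_{i\in S}g_i\Big|\le\sum_i|g_i||r_i|\le\eta\Gamma/4.\tag{4}$$

Among those $m$ scores, either the positive ones or the negative ones have total absolute value at least $\Gamma/2$. Applying (4) to that set gives $\Delta_m\ge\Gamma/2-\eta\Gamma/4\ge\Gamma/4$. Together with (4), this proves the first claim. The second follows because $S_m$ maximizes $\sum_{i\in S}g_i$ over $|S|\le m$. ∎

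### A.3 A CIRCUIT THAT WITHSTANDS TAMPERING

A *cover instance* consists of a finite universe $\Omega$ and $k$ nonempty lists of subsets of $\Omega$. Its value, $\mathrm{val}$, is the largest fraction of $\Omega$ that can be covered by choosing one entry from each list. Let $D_1\ge1$ bound the length of a list, let $D_2\ge1$ bound the number of entries containing any one element, and put $D=D_1+D_2$.

**Lemma 2.** Given a cover instance and $L\ge1$, one can construct a labeled circuit, in time polynomial in the instance size and $L$, with $W=D$, $H\le LD$ and the following properties.

(a) Its exact run has output $0$.

(b) Every relaxed run has $|p_{\rm out}|\le\mathrm{val}^L$.

(c) If $\mathrm{val}=1$, there are $kL$ gates labeled $-1$ such that flipping them all, or deleting them all, gives output $1$.

*Proof.* Label the source $+1$ and chain $L$ identical blocks. The input $b$ of a block is the output form of the preceding block, or $t_0$ for the first block.

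- For each list $T_1,T_2,\dots$, create *selection gates* $t(T_j)$, labeled $-1$, with inputs $b-\sum_{l<j}t(T_l)$.
- For each $\omega\in\Omega$, let $T^1,T^2,\dots$ be the entries containing $\omega$. Create *cover gates* $t(\omega,j)$, labeled $+1$, with inputs $t(T^j)-\sum_{l<j}t(\omega,l)$.

The block outputs $|\Omega|^{-1}\sum_\omega\sum_jt(\omega,j)$. The bounds on $W$ and $H$ follow from these formulas.

(a) If $b\ge0$, every selection gate outputs $0$, and hence so does every cover gate.

(b) In a relaxed run, $t(T_j)=b\,\pi(T_j)$, where $\pi(T_j)=\theta_j\prod_{l<j}(1-\theta_l)$. These numbers are nonnegative and sum to at most one on each list.

Each partial sum $\sum_{l\le j}t(\omega,l)$ is a convex combination of the preceding partial sum and $t(T^j)$. Hence

$$\sum_jt(\omega,j)=b\,\kappa_\omega\quad\text{with}\quad0\le\kappa_\omega\le\max_j\pi(T^j).$$

Choose one entry from each list at random, giving each entry $T$ probability at least $\pi(T)$. Then $\omega$ is covered with probability at least $\kappa_\omega$. The average of the $\kappa_\omega$ is therefore at most $\mathrm{val}$, and each block multiplies its input by a number in $[0,\mathrm{val}]$.

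(c) In every block, flip or delete the selection gates of a perfect cover. If $b=1$, the chosen gates output $1$ and the other selection gates output $0$. The partial sums of the cover gates are running maxima of the $t(T^j)$, so the block outputs $1$. ∎

### A.4 THE DATASET

Fix $\varepsilon\in(0,1/2)$. Choose $\delta\le\varepsilon/80$ with $1/\delta$ an integer, and choose $L$ with $0.9^L\le\delta$. Fix a rational $\rho$ such that $\mu:=\rho w_0\in[\tau/8,\tau/4]$.

Apply Proposition 1 to the circuit of Lemma 2. Take the least admissible $M$ that is at least a fixed constant $M_0\ge2\rho$, where $M_0$ is chosen so that

$$|w(t)-w_0|\le\delta w_0\quad\text{whenever }|t|\le3\tau\rho/M_0.\tag{5}$$

To treat flips and deletions together, describe an attack by $s\in\{1,-1,0\}^n$. The three values mean kept, flipped and deleted. Write $\bar s$ for the mean of $s$, $F(s)$ for the resulting score of $z$, and $F_0$ for the clean score.

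**Lemma 3.** For all integers $r\ge1$ and $n\ge(N+1)r/\delta$, one can construct a linearly separable instance with $n$ samples and $\lambda=r/R^2$, in time polynomial in $n$ and the size of the cover instance. At least $(1-\delta)n$ of its samples equal $(z,-1)$, and $F_0<0$. Moreover:

(a) If $\mathrm{val}=1$, there are $kLr$ samples labeled $-1$ whose flipping, or deletion, gives $F(s)\ge|F_0|$.

(b) If $\mathrm{val}\le0.9$, every attack satisfies $|F(s)-\bar sF_0|\le\varepsilon|F_0|$. Attacks that alter only copies of $z$ satisfy this bound whatever the value of $\mathrm{val}$.

*Proof.* Add one coordinate, with unit vector $e_*$. Put

$$B=n-(N+1)r,\qquad\nu=R/\delta,\qquad z_0=o+\nu e_*,\qquad\alpha=\frac{\rho r}{B\nu^2}.$$

The dataset has $r$ copies of each $v_i/R$, carrying the label of node $i$, and $B$ copies of $z=\alpha z_0/R$, labeled $-1$.

Since $B\ge(1-\delta)n\ge r$, we have $\alpha\le\rho/M_0$ and $\|z\|\le2\rho/(\nu R)\le1$. The distinct feature vectors are linearly independent, so the data are separable.

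Fix an attack. Write the victim's parameter as $R\beta$ and divide the objective by $r$. With $\beta=(\beta',\beta_*)$, it becomes

$$\Phi_q(\beta')+\tfrac12\beta_*^2+\frac1r\sum_j\ell\big(-s_j\alpha\langle\beta,z_0\rangle\big).$$

Here $j$ ranges over the undeleted copies of $z$, and $q_i$ records the fractions of the $r$ copies of node $i$ that carry each label.

Let $f=\langle\beta,z_0\rangle$ at the minimizer, so that $F(s)=\alpha f$. Let $P=\langle\beta(q),o\rangle$. By Proposition 1 and Lemma 2(b), $|P|\le2\tau$.

**The effect of the category.** By the sum rule for subgradients, $\beta$ also minimizes $\Phi_q(\beta')+\beta_*^2/2-\kappa\langle\beta,z_0\rangle$, where

$$\kappa\nu^2=-\frac\rho B\sum_js_j\,w(-s_j\alpha f).$$

Thus $\beta_*=\kappa\nu$. Strong convexity of $\Phi_q$ gives

$$\|\beta'-\beta(q)\|^2\le\kappa\langle o,\beta'-\beta(q)\rangle .$$

Hence $\langle o,\beta'\rangle-P$ lies between $0$ and $\kappa\|o\|^2$. Since $\|o\|\le\delta\nu$,

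$$f=P+\chi\,\kappa\nu^2\qquad\text{for some }\chi\in[1,1+\delta^2].$$

If $f\ge0$, every term $-s_jw(-s_j\alpha f)$ is at most $w_0$, so $f\le2\tau+2\mu\le3\tau$. The case $f\le0$ is symmetric. Thus $|f|\le3\tau$, and (5) applies to every weight.

The mean of $s$ over the $B$ copies of $z$ differs from $\bar s$ by at most $2\delta$. The errors from the weights, from $\chi$ and from the mean are at most $\delta\mu$, $\delta\mu$ and $2\delta\mu$, respectively. Since $4\mu\le\tau$,

$$|f-P+\mu\bar s|\le\delta\tau.\tag{6}$$

**The three cases.** If no circuit sample is altered, Lemma 2(a) gives $|P|\le\delta\tau$. The clean value $f_0$ therefore satisfies $|f_0+\mu|\le2\delta\tau$. It is negative, and $\tau/16\le|f_0|\le\tau/2$.

If $\mathrm{val}=1$, alter all copies of the gates in Lemma 2(c). Then $P\ge(1-\delta)\tau$, and (6) gives $f\ge(3/4-2\delta)\tau\ge|f_0|$. This proves (a).

In either case of (b), $|P|\le2\delta\tau$. By (6),

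$$|f-\bar sf_0|\le5\delta\tau\le80\delta|f_0|\le\varepsilon|f_0|.\qquad∎$$

### A.5 PROOF OF THEOREM 2

We use the following consequence of Håstad (2001): it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most $0.9$ of the clauses.

Let $\Omega$ be the set of clauses. For each variable, form a list of two entries: the clauses satisfied by setting it true, and those satisfied by setting it false. Then $\mathrm{val}$ is the largest satisfiable fraction, and we may take $D=5$.

Both $W$ and $H$ are now constants, so $J:=(N+1)R^2$ is polynomial in the size of the formula. Since $a<1$, we can choose a polynomially bounded $n$ such that

$$J\le n^\varepsilon,\qquad J\lceil n^a\rceil\le\delta n .$$

Apply Lemma 3 with $r=R^2\lceil n^a\rceil$, so that $\lambda=\lceil n^a\rceil$. A satisfiable formula gives an attack of size

$$kLr\le Nr\le\lambda J\le\lambda n^\varepsilon .$$

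In the other case the instance is $\varepsilon$-indifferent, because $\bar s=1-2|S|/n$ for an attack by flips.

For the ETH statement, start from an arbitrary 3-CNF formula with $b$ clauses and apply the polynomial-time gap reduction. Then $J\le b^{O(1)}$. Take $n=2^{\lceil\sqrt b\rceil}$ instead. For large $b$, we have $J\le(\log n)^C$ and $J\lceil n^a\rceil\le\delta n$. A polynomial-time distinguisher would decide satisfiability in time $2^{O(\sqrt b)}$. This is impossible under ETH, which excludes time $2^{o(b)}$ (Impagliazzo et al., 2001). ∎

### A.6 PROOF OF THEOREM 3

Manurangsi (2020) proves the following under the randomized Gap-ETH. For every $\gamma>0$ and every function $T$, no algorithm running in time $T(k)b^{o(k)}$ on set systems of size $b$ distinguishes these two cases:

- some $k$ sets cover the universe;
- every $k$ sets cover at most a $1-1/e+\gamma$ fraction of it.

Take $\gamma=0.1$, and let each of the $k$ lists be the entire set system. We may assume $k\le b$. Apply Lemma 3 with $r=1$ and $n=(N+1)/\delta$, and put $m=kL$.

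The quantities $N$, $W$ and $H$ are polynomial in $b$, with exponents independent of $k$. The same is true of

$$\log R=O\big(H^2\log W+H\log N\big).$$

So the reduction takes polynomial time, and the bit length of the instance is polynomial in $n$. The two cases give $m$-fragile and $\varepsilon$-indifferent instances, respectively. Since $L$ is a constant, a distinguisher running in time $T(m)|I|^{o(m)}$ would contradict Manurangsi's theorem. ∎
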